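# Correct Orders of Inter-Subnet Belief Updating in Multiply Sectioned Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Multiply Sectioned Bayesian Network (MSBN), the operation `UpdateBelief` transfers belief between two subnets one linkage at a time. It is known to be correct when the order of the linkages is consistent with the linkage tree. This paper determines all the orders, with or without repetitions, for which it is correct.

An order is correct if and only if it catches the robber in a simple pursuit game on the d-sepset. The condition can be tested in polynomial time. It also characterizes when iterative proportional fitting reaches its target exactly from every starting point in a graphical model.

When the d-sepset is a Markov chain with $m$ linkages, the correct orders without repetition are exactly the Baxter permutations. They number $\Theta(8^m/m^4)$, while $2^{m-1}$ orders are consistent with the tree. Any other order, if repeated, either becomes correct within $m$ sweeps or, for almost all belief tables, never gives the exact result. A second forbidden pattern separates the two cases.

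## 1 Introduction

A MSBN [17] divides a large domain into subnets. Adjacent subnets share a set of variables, the d-sepset, and exchange belief on it through small subsets called linkages. The operation `UpdateBelief` absorbs the table of each linkage in turn and restores consistency in between.

Xiang [15] proved that the operation is correct for every order consistent with the linkage tree, and chose the cheapest such order by solving a tour problem. His proof needs the restriction on the order. We ask whether the operation needs it. If the linkage tables arrive in some other order and each is absorbed on arrival, when is the result still exact? A later formulation [16] changes the tables that are passed. Our question concerns the original operation.

Each absorption is a step of iterative proportional fitting (IPF) [6]. Repeating any order therefore converges in the limit [5], and the steps can be scheduled efficiently on a junction tree [13]. The closest results on *exact* termination start from the uniform distribution and give sufficient conditions. Haberman [8] showed that one sweep suffices under the running intersection property; see also [14]. Coons, Langer and Ruddy [4] generalized that condition to partition models. For two-way tables, Reffel [11] showed that termination occurs within two steps or not at all.

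A receiving subnet has a belief of its own, so correctness here must hold from every starting table. For this requirement we obtain a condition that is both necessary and sufficient, for every graph and every finite sequence of absorptions.

Section 2 states the problem. Section 3 introduces a game and proves that winning it implies correctness. Section 4 constructs a counterexample whenever the game is lost. Section 5 gives the characterization and an algorithm. Section 6 solves the case of a chain explicitly, and Section 7 compares the resulting classes of orders.

## 2 Overview of Linkages and Absorption

Let $I$ be the d-sepset between junction trees (JTs) $T^a$ and $T^b$, and let $L_1,\dots,L_m$ be the linkages, whose union is $I$. Let $G$ be the graph on $I$ that joins two variables when they share a linkage. A set is *complete* if its members are pairwise adjacent. The *boundary* $N(D)$ of $D\subseteq I$ consists of the variables outside $D$ with a neighbor in $D$.

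**Definition 1 (admissible table)** *Given finite domains for the variables, a probability table on $I$ is* **admissible** *if it is a product of strictly positive functions, each depending on a complete set.*

For a linkage tree, every complete set lies in a linkage, so this is the factorization assumed in [15]. Sections 3 to 5 do not use the tree, and hold for any graph $G$.

We use two standard properties of an admissible table [9]. First, given the variables in a set $W$, the components of $G-W$ are independent. Second, the distribution of $D$ given $I\setminus D$ depends only on $N(D)$.

A *schedule* is any finite sequence $W_1,\dots,W_n$ of linkages.

**Operation 2 (UpdateBelief with a schedule)** *For $t=1,\dots,n$, the host of $W_t$ in $T^a$ performs* `AbsorbThroughLinkage`*, and then* `DistributeEvidence` *makes $T^a$ internally consistent.*

Let $p$ and $q$ be the initial marginals on $I$ of $T^a$ and $T^b$. Write $q^W$ for the marginal of $q$ on $W$. The marginal of $T^a$ on $I$ evolves by

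$$p_0=p,\qquad p_t=p_{t-1}\,q^{W_t}/p_{t-1}^{W_t}.$$

The joint table of $T^a$ is multiplied in total by $p_n/p$, and the intended factor is $q/p$.

**Problem Statement 3** *Call a schedule* **correct** *if $p_n=q$ for all finite domains and all admissible $p,q$. Determine the correct schedules.*

All expectations below are taken under $q$. Put $P_tf=E[f\mid W_t]$ and $r_t=p_t/q$. Then

$$r_t=r_{t-1}/P_tr_{t-1}. \tag{1}$$

A single failure implies failure almost everywhere. Indeed, the entries of $p_n-q$ are rational functions of the entries of the factors of $p$ and $q$. If they do not all vanish identically, then $p_n\ne q$ outside a set of Lebesgue measure zero. A failure also extends to larger domains: split states into equally likely substates, which leaves (1) unchanged.

## 3 Insight into Absorption out of Order

Intuitively, an error in a conditional distribution stays where it is as long as absorption takes place on the conditioning side. When absorption takes place on the other side, the conditional is inverted, and the error spreads to the variables that were conditioned on. We represent the error by a robber.

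**Definition 4 (absorption game)** *A robber who knows the schedule occupies a* **position** *$(x,D)$, where $x$ is a variable and $D\ni x$ is his* **region**. *He starts at any $x$, with $D$ the component of $G$ containing $x$. Step $t$ is played as follows.*

*(1) If $W_t\cap D=\emptyset$, his position is unchanged.*

*(2) Otherwise he must choose $x'\in(\{x\}\cup N(D))\setminus W_t$. His new position is $(x',D')$, where $D'$ is the component of $G-W_t$ containing $x'$. If there is no such $x'$, he is caught.*

*The schedule* **wins** *if the robber cannot survive all $n$ steps.*

The game resembles the search game of Seymour and Thomas [12] and its variant with an inert robber [7]. Here the robber can only stay or go to the boundary of the region he received when last disturbed. Every region is connected. Its boundary is complete, since it is empty or lies in some $W_t$.

For example, let $L_j=\{j-1,j\}$ for $j=1,\dots,4$. Against $L_2,L_4,L_1,L_3$, a robber starting at $3$ survives through the positions

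$$(3,\{3,4\}),\quad(2,\{0,1,2\}),\quad(2,\{2,3,4\}),\quad(1,\{0,1\}).$$

**Theorem 5** *A winning schedule is correct.*

Proof: At a given time, let $\mathcal D$ be the set of regions of all reachable positions. For $D\in\mathcal D$, let $X(D)$ be the set of $x$ such that $(x,D)$ is reachable, and put $S(D)=X(D)\cup N(D)$. We prove two statements by induction on $t$.

(a) For distinct $D,D'\in\mathcal D$, either $D'\subset D$ or $S(D')\cap D=\emptyset$.

(b) We have $r_t=\prod_{D\in\mathcal D}r_D$, where $r_D$ is a product of positive functions on complete subsets of $S(D)$, and $E[r_D\mid I\setminus D]=1$.

At $t=0$ the regions are the components of $G$, and $r_D=p^D/q^D$ satisfies both statements.

Consider a step with linkage $W$. Call a region *active* if it meets $W$, and let $Y$ be the union of $S(D)$ over active $D$. An active region is not contained in an inactive one. By (a), $Y$ is therefore disjoint from every inactive region.

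The step replaces the active regions by the components $K$ of $G-W$ that meet $Y$. These differ from all inactive regions, and they have $X(K)=K\cap Y$. The inactive regions keep their sets $X(D)$.

Statement (a) is inherited by two inactive regions, and it holds for two different components of $G-W$. Let $D$ be inactive and $K$ new. Then $S(K)\subseteq Y\cup W$ is disjoint from $D$. Also, $D$ is connected and avoids $W$. Hence either $D\subset K$, or $D$ lies in another component of $G-W$ and $S(D)\cap K=\emptyset$. This proves (a).

For (b), let $g$ be the product of $r_D$ over active $D$. We claim that $E[r_{t-1}\mid W]=E[g\mid W]$. Choose an inactive $D$ that is minimal under inclusion. By (a), no other factor depends on the variables of $D$. Since $W\subseteq I\setminus D$, conditioning first on $I\setminus D$ removes $r_D$. Repeating this with the remaining inactive regions proves the claim.

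A complete set meets at most one component of $G-W$. Hence $g=g_0\prod_K g_K$, where $g_0$ depends on $W$ only and $g_K$ collects the factors whose sets meet the new region $K$. Those sets lie in $S(K)$. By the two properties in Section 2,

$$E[g\mid W]=g_0\prod_K z_K,\qquad z_K=E[g_K\mid I\setminus K],$$

and $z_K$ depends only on the complete set $N(K)$. By (1), statement (b) holds with $r_K=g_K/z_K$.

If the schedule wins, $\mathcal D$ is empty at time $n$, so $r_n=1$. □

## 4 Construction of Counterexamples

A surviving robber shows only that an error might remain. Errors arriving by different routes have different signs and may cancel. We now build a table $q$ in which one route cannot be cancelled.

We first linearize. Let $F$ be the space of sums of functions on complete sets that have mean zero, and put

$$Q=(1-P_n)\cdots(1-P_1).$$

**Lemma 6** *Fix the domains and $q$. If $p_n=q$ for every admissible $p$, then $Q$ vanishes on $F$.*

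Proof: For $f\in F$, take $p\propto qe^{\theta f}$. At $\theta=0$ every $r_t$ equals $1$, and the derivative of $r_0$ is $f$. By (1), step $t$ applies $1-P_t$ to the derivative. Since $r_n=1$ for all $\theta$, we get $Qf=0$. □

Next we replace conditional expectations by motion along a walk. The idea is related to the walk-sum view of Gaussian inference [10].

A *walk* is a sequence $\gamma_0,\dots,\gamma_\ell$ of variables in which consecutive entries are equal or adjacent. Take basis vectors $e_0,\dots,e_\ell$, and put $e_\infty=0$. Define $H_te_i=e_j$, where $j$ is the first index with $j\ge i$ and $\gamma_j\in W_t$, or $\infty$ if there is none. Put

$$\Delta(\gamma)=(1-H_n)\cdots(1-H_1)e_0 .$$

**Lemma 7** *If $\Delta(\gamma)\neq0$ for some walk, then there are domains and an admissible $q$ for which $Q$ does not vanish on $F$.*

Proof: Give signs $\sigma_0,\dots,\sigma_\ell\in\{\pm1\}$ a distribution proportional to $\prod_i(1+\varepsilon\sigma_{i-1}\sigma_i)$, where $0<\varepsilon<1$. Let the value of variable $x$ be the tuple $(\sigma_i:\gamma_i=x)$. Let variables off the walk be independent fair bits. This defines an admissible $q$, and each $\sigma_i$ lies in $F$.

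Identify $e_i$ with $\varepsilon^i\sigma_i$. If $\gamma_i\in W_t$, then $P_te_i=e_i$. Otherwise let $j<i<k$ be the nearest indices whose variables lie in $W_t$, and put $a=\varepsilon^{i-j}$ and $b=\varepsilon^{k-i}$. The signs form a Markov chain, so

$$P_t\sigma_i=\frac{a\sigma_j+b\sigma_k}{1+ab\sigma_j\sigma_k}
=\frac{a(1-b^2)\sigma_j+b(1-a^2)\sigma_k}{1-a^2b^2}.$$

It follows that

$$P_te_i=\frac{a^2(1-b^2)\,e_j+(1-a^2)\,e_k}{1-a^2b^2}.$$

If $j$ or $k$ does not exist, its term is omitted and $a$ or $b$, respectively, is set to $0$.

Thus $P_t$ preserves the span of the $e_i$, and its matrix tends to that of $H_t$ as $\varepsilon\to0$. Hence $Qe_0\ne0$ for small $\varepsilon$. □

To compute $\Delta(\gamma)$, we record the regions that the robber has left. Fix a starting variable $x_0$. For a complete set $A\not\subseteq W_t$, let $C_t(A)$ be the component of $G-W_t$ that contains $A\setminus W_t$.

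**Definition 8 (history)** *A* **history** *is a sequence $h=(D_1,\dots,D_k)$ of regions. Its* **anchor** *$A$ is $\{x_0\}$ if $k=1$, and $N(D_{k-1})$ otherwise.*

*The multiset $\mathcal H_0$ contains one history, whose only entry is the component of $x_0$ in $G$. To form $\mathcal H_t$, keep each $h\in\mathcal H_{t-1}$ with $D_k\cap W_t=\emptyset$. Replace every other $h$ by those of the following that are defined:*

- **stay:** *$(D_1,\dots,D_{k-1},C_t(A))$, defined if $A\not\subseteq W_t$;*
- **move:** *$(D_1,\dots,D_k,C_t(N(D_k)))$, defined if $N(D_k)\not\subseteq W_t$.*

In every history so obtained, $x_0\in D_1$ and $N(D_j)$ meets $D_{j+1}$. Since $N(D_j)$ is complete, it lies in $D_{j+1}\cup N(D_{j+1})$.

If a robber starting at $x_0$ survives, then $\mathcal H_n$ is nonempty. To see this, follow his play, using a stay when $x'=x$ and a move otherwise. His region is always the last entry, and his variable always lies in the anchor, so the required replacement is defined.

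Given a walk with $\gamma_0=x_0$ and a history $h$, put $\tau_0=0$. Let $\tau_j$ be the first index $i\ge\tau_{j-1}$ with $\gamma_i\notin D_j$, or $\infty$ if there is none. By induction, $\gamma_{\tau_j}\in N(D_j)$ whenever $j\ge1$ and $\tau_j$ is finite. Define

$$v(h)=(-1)^{k-1}\,(e_{\tau_{k-1}}-e_{\tau_k}).$$

**Lemma 9** *For every walk starting at $x_0$, we have $\Delta(\gamma)=\sum_{h\in\mathcal H_n}v(h)$.*

Proof: The initial history has value $e_0$. It suffices to show that $(1-H_t)v(h)$ is the total value of the histories that $h$ yields at step $t$.

Suppose $D_k$ avoids $W_t$. Then the walk does not visit $W_t$ at indices in $[\tau_{k-1},\tau_k)$. Thus $H_tv(h)=0$, as required.

Suppose $D_k$ meets $W_t$. Let $B$ be complete and $\gamma_i\in B$. If $B\subseteq W_t$, then $(1-H_t)e_i=0$. Otherwise $(1-H_t)e_i=e_i-e_j$, where $j$ is the first index from $i$ on at which the walk is outside $C_t(B)$. Taking $B=A$ and $i=\tau_{k-1}$ gives the value of the stay. Taking $B=N(D_k)$ and $i=\tau_k$ gives the value of the move. An infinite $i$ contributes zero on both sides. □

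We now select a history that cannot be cancelled. Put $M=n+2$, so that every history has fewer than $M$ entries. Define the *weight* of $h$ as $\sum_jM^{|D_j|}$.

**Lemma 10** *In a history of maximum weight in $\mathcal H_n$, neither of two consecutive regions contains the other.*

Proof: Since $D_{j+1}$ meets $N(D_j)$, it is not contained in $D_j$. Suppose that $D_j\subseteq D_{j+1}$.

Fix a derivation of the history, and let $R_0,R_1,\dots,R_d=D_{j+1}$ be the successive values of entry $j+1$. The region $R_0$ was created by a move, at a linkage that meets $D_j$ and avoids $R_0$. Thus $D_j\not\subseteq R_0$. Let $s<d$ be the largest index with $D_j\not\subseteq R_s$.

The region $R_s$ contains some $b\in N(D_j)$. The set $D_j\cup\{b\}$ is connected and is not contained in $R_s$. Hence there is a variable $y\in D_j\cap N(R_s)$. By the choice of $s$, it belongs to all of $R_{s+1},\dots,R_d$.

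Let $t$ be the step at which a stay replaced $R_s$ by $R_{s+1}$. Since $y\in R_{s+1}$, the move is also defined at that step, and $C_t(N(R_s))=R_{s+1}$. Take the move instead. The new anchor contains $y$, so the later stays are defined and again produce $R_{s+2},\dots,R_d$. The rest of the derivation can then be copied.

We obtain a history in $\mathcal H_n$ with $R_s$ inserted between $D_j$ and $D_{j+1}$. Its weight is larger, a contradiction. □

The next proof uses a comparison familiar from products of languages $D_1^*\cdots D_k^*$ under the subword order [1].

**Lemma 11** *If the schedule does not win, then $\Delta(\gamma)\ne0$ for some walk $\gamma$.*

Proof: Let a robber survive from $x_0$. If no $W_t$ meets the component of $x_0$, the walk with the single entry $x_0$ has $\Delta=e_0$. Otherwise every region in $\mathcal H_n$ has a nonempty boundary. Choose $h=(D_1,\dots,D_k)\in\mathcal H_n$ of maximum weight.

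Build a walk from $x_0$ in $k$ stages. Stage $j$ stays inside $D_j$ and contains $M$ successive tours, each visiting all of $D_j$. For $j<k$, the walk then steps to a variable of $N(D_j)\cap D_{j+1}$, where stage $j+1$ begins. After stage $k$ it steps to $N(D_k)$ and ends, at index $\ell$. For this walk $\tau_{k-1}<\tau_k=\ell$, so $e_\ell$ has coefficient $(-1)^k$ in $v(h)$.

Suppose $e_\ell$ also occurs in $v(h')$, where $h'=(D'_1,D'_2,\dots)\in\mathcal H_n$. The exit indices of $h'$ then divide $[0,\ell)$ into fewer than $M$ consecutive intervals, possibly empty. On the $i$-th interval the walk lies in $D'_i$.

Each division point cuts at most one tour. Hence every stage $j$ has a whole tour inside one interval, say interval $f(j)$. The map $f$ is nondecreasing, and $D_j\subseteq D'_{f(j)}$.

For each $i$, compare $M^{|D'_i|}$ with $\sum_{j:f(j)=i}M^{|D_j|}$.

- If the sum is empty, it is smaller.
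- If it has one term, it is at most $M^{|D'_i|}$, with equality only when $D_j=D'_i$.
- If it has several terms, their indices are consecutive. By Lemma 10, none of these $D_j$ equals $D'_i$. The sum is then at most $kM^{|D'_i|-1}<M^{|D'_i|}$.

So $h'$ is strictly heavier than $h$ unless the two sequences are equal. By maximality they are equal. By Lemma 9, the coefficient of $e_\ell$ in $\Delta(\gamma)$ is $(-1)^k$ times the multiplicity of $h$, which is not zero. □

## 5 Recognition of Correct Schedules

We can now solve Problem 3.

**Theorem 12** *The following are equivalent for any schedule.*

*(1) It is correct.*

*(2) It wins the absorption game.*

*(3) For all domains and all admissible $q$, the operator $Q$ vanishes on $F$.*

*If these conditions fail, then $p_n\ne q$ for all sufficiently large domains and almost all admissible $p,q$.*

Proof: Theorem 5 gives (2)⇒(1). Lemma 6 gives (1)⇒(3). Lemmas 11 and 7 give (3)⇒(2). The last sentence follows from the end of Section 2. □

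The proof of Theorem 5 provides a test that uses no belief tables.

**Algorithm 13**

*Input: The graph $G$ and a schedule $W_1,\dots,W_n$.*

*Output: Whether the schedule is correct.*

*begin*

1. *Form a list of pairs $(D,X)$, one for each component $D$ of $G$, with $X=D$.*
2. *For $t=1$ to $n$, do the following.*
   - *Remove all pairs $(D,X)$ with $D\cap W_t\ne\emptyset$, and let $Y$ be the union of their sets $X\cup N(D)$.*
   - *Add $(K,K\cap Y)$ for each component $K$ of $G-W_t$ that meets $Y$.*
3. *Report that the schedule is correct iff the list is empty.*

*end*

A *sweep* is one pass through a fixed permutation of the $m$ linkages.

**Corollary 14**

*(1) Algorithm 13 decides correctness in time $O(n|I|^2)$.*

*(2) A schedule is correct iff its reversal is correct.*

*(3) For a given permutation, either $m|I|$ sweeps are correct or no number of sweeps is.*

Proof: (1) The list describes the reachable positions. By statement (a) in the proof of Theorem 5, the nonempty sets $X$ are pairwise disjoint. So there are at most $|I|$ pairs. If boundaries are stored with their regions, each step costs $O(|I|^2)$.

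(2) Each $P_t$ is an orthogonal projection that preserves $F$. Reversing the schedule replaces $Q$ by its adjoint on $F$. Apply condition (3) of Theorem 12.

(3) After the first sweep, a position is determined by a variable and a linkage not containing it. There are fewer than $m|I|$ such positions. A robber who survives $m|I|$ sweeps ends two of them in the same position, and can repeat the intervening play forever. □

## 6 Correct Orders on a Chain

Let $I=\{0,\dots,m\}$ and $L_j=\{j-1,j\}$. Admissible tables are now positive Markov chains. We write a schedule as a sequence $u_1,\dots,u_n$ of linkage indices.

Here it is convenient to locate errors on linkages. This gives a simpler criterion, which is exact even for binary variables.

**Definition 15 (escape)** *An* **escape** *is a sequence $y_1,\dots,y_n$ of linkage indices with $y_t\ne u_t$ for all $t$, such that for each $t\ge2$ either $y_t=y_{t-1}$, or the sequence $u_{t-1},y_{t-1},y_t,u_t$ is strictly monotone. The second case is a* **jump**.

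**Lemma 16** *A schedule with no escape is correct. A schedule with an escape fails for almost all admissible $p,q$, on any domains with at least two states each.*

Proof: Let $U_t$ be the set of last entries of escapes for $u_1,\dots,u_t$. The chain $p_t$ is determined by its marginal on $L_{u_t}$, which agrees with $q$, and by one conditional table for each other linkage, directed away from $u_t$. We show that the table of linkage $j\ne u_t$ agrees with $q$ whenever $j\notin U_t$. This proves the first assertion.

For $t=1$ there is nothing to show. Consider a step from $u=u_{t-1}$ to $v=u_t$. If $u=v$ nothing changes, so assume by symmetry that $u<v$. Absorption through $L_v$ preserves all tables directed away from $v$.

Let $j\ne v$ and $j\notin U_t$, so that also $j\notin U_{t-1}$. If $j<u$ or $j>v$, the table keeps its direction and still agrees with $q$. If $u\le j<v$, then no index in $(u,j]$ lies in $U_{t-1}$. So $p_{t-1}$ agrees with $q$ on all of $L_j$, and its tables in both directions agree with $q$. This completes the induction.

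For the second assertion, let $q$ be the symmetric chain of signs $\sigma_0,\dots,\sigma_m$ with $E[\sigma_i\sigma_j]=\rho^{|i-j|}$, where $0<\rho<1$. Each $P_t$ preserves the span of these signs. Put $s=\sqrt{1-\rho^2}$ and

$$\alpha_j=(\sigma_j-\rho\sigma_{j-1})/s,\qquad \beta_j=(\rho\sigma_j-\sigma_{j-1})/s.$$

The $\alpha_j$ are orthonormal, and so are the $\beta_j$. Direct computation gives

$$E[\alpha_x\beta_y]=\begin{cases}0&x>y,\\ \rho&x=y,\\ -s^2\rho^{\,y-x-1}&x<y.\end{cases}$$

Put $\xi^u_j=\beta_j$ for $j<u$ and $\xi^u_j=\alpha_j$ for $j>u$. Within the span of the signs, these form an orthonormal basis of the orthogonal complement of $\sigma_{u-1},\sigma_u$. In these bases, a step from $u$ to $v$ has matrix entries $E[\xi^u_x\xi^v_y]$. Such an entry is $1$ or $\rho$ if $x=y$. It is $-s^2\rho^{|y-x|-1}$ if $u,x,y,v$ is strictly monotone. It is zero otherwise.

The coefficient of $\xi^{u_n}_y$ in $Q\xi^{u_1}_x$ is therefore a sum over escapes from $x$ to $y$. An escape with $k$ jumps contributes $(-s^2)^k$ times a power of $\rho$. As $\rho\to1$, the escapes with the fewest jumps dominate, and they all have the same sign. So if an escape exists, $Q$ does not vanish on $F$ for $\rho$ near $1$. Lemma 6 and the end of Section 2 complete the proof. □

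A permutation $u_1,\dots,u_m$ is a *Baxter permutation* [2] if there are no indices $i<j<j+1<k$ such that $u_j,u_k,u_i,u_{j+1}$ is strictly monotone. The smallest permutations that are not Baxter are $2413$ and $3142$.

**Theorem 17** *On a chain, one sweep is correct iff its order is a Baxter permutation.*

Proof: Suppose such $i,j,k$ exist. Put $y_t=u_k$ for $t\le j$ and $y_t=u_i$ for $t>j$. This is an escape.

Conversely, take an escape. Call time $t$ *early* if $y_t$ is not among $u_1,\dots,u_t$. Time $1$ is early and time $m$ is not, so some $j$ is early while $j+1$ is not. Since $y_{j+1}\ne u_{j+1}$, we have $y_{j+1}=u_i$ with $i\le j$. We also have $y_j=u_k$ with $k>j$. Step $j+1$ is thus a jump, and $u_j,u_k,u_i,u_{j+1}$ is strictly monotone. In particular $i<j$ and $k>j+1$. The theorem follows from Lemma 16. □

We next repeat a permutation indefinitely. A step from $u$ to $v$ is a *right pass* over $z$ if $u<z$ and $v>z+1$. It is a *left pass* over $z$ if $u>z+1$ and $v<z$.

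**Definition 18 (shuttle)** *The repeated order has a* **shuttle** *at $z$ if both of the following hold.*

*(1) A right pass over $z$ occurs between an absorption of $z+1$ and the next absorption of $z$.*

*(2) A left pass over $z$ occurs between an absorption of $z$ and the next absorption of $z+1$.*

For example, $1,5,3,6,2,4$ has a shuttle at $3$, with passes $1\to5$ and $6\to2$. A shuttle involves six distinct linkages, so this example is smallest.

**Theorem 19** *If the order has no shuttle, then $m$ sweeps are correct. If it has a shuttle, then on any domains with at least two states each, almost all admissible $p,q$ satisfy $p_t\neq q$ for every $t$.*

Proof: Given a shuttle, jump from $z$ to $z+1$ at the right pass and back at the left pass, in every sweep. This gives escapes of all lengths. Apply Lemma 16 and take the union of countably many null sets.

Now suppose there is no shuttle. Let $\nu(z,t)$ be the first time after $t$ at which $z$ is absorbed. Let $a_z\in\{1,\dots,m-1\}$ be the number of steps from an absorption of $z$ to the next absorption of $z+1$.

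If step $t$ is a pass over $z$, then $d_z=\nu(z+1,t)-\nu(z,t)$ equals $a_z$ or $a_z-m$. A shuttle consists of a right pass with $d_z=a_z$ and a left pass with $d_z=a_z-m$. At least one of these is missing. We can therefore choose $c_z\in\{a_z-m,\,a_z\}$ so that $d_z\le c_z$ at every right pass and $d_z\ge c_z$ at every left pass.

Along an escape, consider

$$\nu(y_t,t)-\sum_{z<y_t}c_z .$$

This quantity is unchanged when $y_t=y_{t-1}$. A jump to the right changes it by a sum of terms $d_z-c_z\le0$. A jump to the left changes it by a sum of terms $c_z-d_z\le0$. It never increases, so an escape of length $n$ satisfies

$$n<\nu(y_n,n)\le\nu(y_1,1)+\sum_z|c_z|\le m+(m-1)^2\le m^2 .$$

Thus no escape lasts $m$ sweeps. □

The linear bound is sharp up to a constant factor, and shuttles are the typical case.

**Corollary 20**

*(1) For even $m\ge4$, the order $1,3,\dots,m-1,2,4,\dots,m$ first becomes correct after $m/2-1$ sweeps.*

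*(2) A uniformly random order has a shuttle with probability tending to $1$ as $m\to\infty$.*

Proof: (1) Jumps are possible only at the steps $m-1\to2$ and $m\to1$. After the first sweep, $U_t$ consists of the odd indices in $[3,m-3]$.

Suppose a sweep begins with $U_t$ equal to the odd indices in $[3,b]$, where $b\ge3$ is odd. The step $m\to1$ enlarges the set to $[2,b]$. The odd absorptions leave the even indices in $[2,b-1]$. The step $m-1\to2$ gives $[3,b-1]$, and the even absorptions leave the odd indices in $[3,b-2]$. After $j$ sweeps we thus have the odd indices in $[3,m-1-2j]$. This set is first empty at $j=m/2-1$.

(2) Take $z=\lfloor m/2\rfloor$ and fix $j$. With probability tending to $1$, at least $j$ linkages follow $z+1$ before the next $z$. In the limit, the first $j$ of them lie below $z$ or above $z+1$ independently and with equal probability. If there is no right pass, all those above precede all those below. The limiting probability of this is $(j+1)/2^j$, and $j$ is arbitrary. The same argument applies to the left pass. □

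## 7 Comparison of Orders

Consistency with the linkage tree is sufficient for `UpdateBelief`, and Theorem 12 replaces it by an exact condition. On a chain, the permutations of $m$ linkages fall into the following classes. The count of Baxter permutations is from [3].

| Order | Sweeps needed | Number of orders |
|---|---|---|
| Consistent with the tree | $1$ | $2^{m-1}$ |
| Baxter (includes the above) | $1$ | $\Theta(8^m/m^4)$ |
| Not Baxter, no shuttle | between $2$ and $m$ | $o(m!)$ |
| With a shuttle | no finite number | $(1-o(1))\,m!$ |

With ten linkages, 512 orders are consistent with the tree and 326,240 are correct in one sweep. A receiving subnet therefore has much more freedom than the tree condition grants. On a long chain, however, most orders never give the exact result, no matter how often they are repeated.

Two limits of these results should be noted. First, for a general graph the counterexample of Section 4 uses domains whose size depends on the schedule. We have shown that binary variables suffice on a chain, and we leave open whether they always do. Second, necessity concerns arbitrary starting tables. For the uniform start used in maximum likelihood estimation, winning the game is sufficient, but we do not claim that it is necessary.
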